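\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\nonoverlap}{\textsc{Non-Overlapping}}
\newcommand{\sufficiency}{\textsc{Motif-Sufficiency}}
\newcommand{\necessity}{$\alpha$-\textsc{Motif-Necessity}}
\newcommand{\coverage}{\textsc{Low-Coverage}}
\newcommand{\context}{\textsc{Context-Independence}}

\title{Motif Identifiability: A Short Proof of a Corrected Theorem via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with a sparse, local bottleneck can learn to mark the meaningful objects in its input, called \emph{motifs}, from end-to-end labels alone. The Motif Identifiability Theorem of Gupta, Bastani and Solar-Lezama explains this by bounding motif error by a multiple of end-to-end error. We give a short, direct proof that consists of a counting inequality and two couplings. The statement first needs a correction, because as printed it is false: two steps of the original proof do not follow from its hypotheses. We add one assumption for each step and show, by counterexamples with zero end-to-end error, that neither can be dropped. Under these assumptions we obtain the claimed bound for any number of motif kinds, up to a factor that we prove is unavoidable and that is large only when motif cells cover nearly half of the input.
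\end{abstract}

\section{Introduction}

A model is easier to understand when one of its layers names the concepts present in the input. Concept bottleneck models achieve this by supervising that layer \citep{koh2020}. When only the final label is supervised, an accurate model may encode the input in some unintended way, and one would like conditions that rule this out.

\citet{gupta2026} propose such conditions for spatial concepts, or motifs, such as digits scattered over an image. Their Motif Identifiability Theorem assumes that motifs are well separated, are drawn independently on a translation-invariant background, and matter to the label. It concludes that any local encoder that is as sparse as the true one has motif error at most a constant times its end-to-end error. The proof is by contradiction. It uses five auxiliary results and a case split governed by two tuned thresholds.

In this work we give a shorter argument that bounds the motif error directly. We do not prove the statement exactly as printed, because that statement is false. Let the input be \texttt{01110} with probability $5/6$ and \texttt{00000} otherwise, with zeros beyond both ends. The motif is \texttt{111}, and the label says whether it is present. All three assumptions hold. Yet a detector for \texttt{000} also fires $5/6$ times on average and also determines the label, and it never fires when the motif is there. A second counterexample, in which motifs are as sparse as one likes, encrypts the kinds of two neighboring motifs with a background pixel that lies between them. We exclude these two failures explicitly and otherwise keep the original setting.

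Our proof rests on one observation: two inputs with the same code and different labels cannot both be classified correctly. We produce such pairs by deleting or mutating one motif while sharing the remaining randomness. Deletion bounds how often a motif is missed, mutation bounds how often it is misnamed, and the sparsity budget controls every other kind of error.

\textbf{Contributions.}
First, we prove the corrected theorem by combining three inequalities, with no thresholds, no case split between error types, and no conditioning on pixels. Second, we replace the factor $n^2\#_{\max}^2/\#^*$ in the original constant by the mean number of motifs $\#^*$, which is never larger. Finally, we show that neither added assumption can be omitted, and that our constant has the right order of growth as motif cells come to cover half of the input.

\textbf{Related work.}
The closest work is the proof of \citet{gupta2026}, and we know of no other proof of their theorem. From it we take the classification of errors, the counting inequality, and the ideas of averaging over perturbations and of discarding false positives when comparing two kinds. We prove everything that we use. The observation above is the two-point method of \citet{lecam1973}, and our mutation step ends with a standard second moment estimate \citep{alon2016}. Appendix~\ref{app:related} continues the comparison.

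\section{Preliminaries}

We keep the setting of \citet{gupta2026}. An input $x$ is an array of real vectors on a grid, and $I\subset\mathbb Z^l$ is a finite box of sites. The label of $x$ is $h^*(g^*(x))$, where the \emph{pattern} $m=g^*(x)\in\{0,1\}^{I\times[n]}$ has $m[i,c]=1$ when there is a motif of kind $c$ at site $i$. A site holds at most one motif, and we write $i\in m$ when it holds one. A learned model consists of an encoder $\hat g$ and an arbitrary decoder $\hat h$ defined on $\{0,1\}^{I\times[n]}$. We call $\hat g(x)$ the \emph{code}, its nonzero entries \emph{activations}, and its last index the \emph{channel}.

\textbf{Locality.}
Fix a radius $r$. Let $p(i)$, $p_2(i)$ and $\phi(i)$ be the $\ell_\infty$ balls about $i$ of radii $r$, $2r$ and $3r$. We call $p(i)$ the \emph{window} and $p_2(i)$ the \emph{cell} of $i$, and we put $\Delta=p_2(0)$ and $|p_2|=|\Delta|$. The class $\mathcal G$, which contains $g^*$, consists of the encoders that compute $g(x)[i,\cdot]$ from $x[p(i)]$ by one measurable rule used at all sites. As in the original, windows and cells are never truncated. To make this precise, we let inputs extend $r$ sites beyond $I$ and require the cell of every true motif to lie in $I$.

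\textbf{Sparsity.}
Let $\#(g)$ be the expected number of activations of $g$, and let $\delta(g)=\#(g)/(n|I|)$. Write $\#^*=\#(g^*)$ and $\delta^*=\delta(g^*)$. Let $\#_c$ be the expected number of true motifs of kind $c$, and let $\#_{\max}=\max_c\#_c$. The \emph{coverage}
\[
\theta=\frac{\#^*|p_2|}{|I|}=n\delta^*|p_2|
\]
is the expected fraction of sites that lie in motif cells, provided these cells are disjoint.

\section{Motif Identifiability Theorem}

\subsection{Theorem Statement}

The errors $\err$ and $\err_m$ are defined in Section~\ref{sec:metrics}, and the assumptions are described in Section~\ref{sec:assumptions}.

\begin{theorem}\label{thm:main}
Assume \nonoverlap{}, \sufficiency{} and \necessity{} with $\alpha>0$. Assume also \coverage{} and, if $n\ge2$, \context{}. Then for every $\hat g\in\mathcal G$ with $\delta(\hat g)\le\delta^*$ and every $\hat h$,
\[
\err_m(\hat g)\le k\,\err(\hat h\circ\hat g),
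\qquad\text{where}\qquad
k=\frac{22}{1-2\theta}\cdot\frac{\#^*|p_2|}{\alpha^2}.
\]
\end{theorem}

In particular, $\err(\hat h\circ\hat g)<\epsilon$ implies $\err_m(\hat g)<k\epsilon$. Since $\#^*\le n\#_{\max}$, whenever $\theta$ is bounded away from $1/2$ we have
\[
k=O\!\left(\frac{\#_{\max}^2|p_2|n^2}{\#^*\alpha^2}\right).
\]
This is the conclusion that \citet{gupta2026} state, for $\delta(\hat g)=\delta^*$, under the first three assumptions alone. Appendix~\ref{app:counter} shows that neither of the other two assumptions can be removed, and that the factor $1/(1-2\theta)$ cannot be removed either.

\subsection{Error Metrics}\label{sec:metrics}

Both metrics are the original ones. The end-to-end error is $\err(\hat h\circ\hat g)=P[\hat h(\hat g(x))\ne h^*(g^*(x))]$. Given any map $\tau:[n]\to[n]$ from channels to kinds, a true motif of kind $c$ is \emph{recovered} if its cell contains exactly one activation and the channel $a$ of that activation has $\tau(a)=c$. The motif error is
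\[
\err_m(\hat g)=\min_\tau\left(1-\frac{\E[\text{number of motifs recovered under }\tau]}{\max(\#(\hat g),\#^*)}\right).
\]
In Theorem~\ref{thm:main} the denominator equals $\#^*$.

\subsection{Assumptions}\label{sec:assumptions}

Appendix~\ref{app:assumptions} states all five assumptions formally. The first three are unchanged. \nonoverlap{} says that motif cells are disjoint. \sufficiency{} says that the input consists of independent patches, one for each motif, pasted on a translation-invariant background. \necessity{} says that each way of deleting or mutating a motif changes the label on probability mass $\alpha$ while staying within the data distribution. The other two are the correction.

\paragraph{\coverage{}} Motif cells cover less than half of the sites on average. Without this, an encoder can afford to mark the places where motifs are absent.

\paragraph{\context{}} The pieces of background that surround different motifs are independent. Without this, an encoder can rename motifs according to a random key that they share. The assumption holds for a constant background. It also holds for i.i.d.\ noise when motifs are more than $6r$ apart, whereas \nonoverlap{} asks only for more than $4r$.

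\subsection{Proof Sketch}

The complete proof is in Appendix~\ref{app:proof}. Write $\err$ for the end-to-end error and $\nu$ for the fraction of motifs whose cell contains no activation. By sparsity, each duplicate or stray activation must be paid for by such a miss. Deleting a missed motif leaves the code unchanged unless the encoder fires on the background beneath it. That happens with probability at most $2\theta\nu$, because stray activations are rare. Hence $\nu\le2\err/\alpha+2\theta\nu$, which bounds $\nu$. Next, assign each channel to the kind most likely to produce a lone activation in it at some fixed offset. A misnamed motif can then be replaced by one of the assigned kind that gives the same code and is at least as likely to do so. Thus misnaming also forces end-to-end error.

\section{Conclusion}

Motif identifiability follows from a count of activations and two couplings, once motif cells cover less than half of the input and have independent surroundings. The two conditions play different roles. Low coverage already forces an accurate model to \emph{locate} the motifs, on any translation-invariant background. Independence is needed only to make it \emph{name} them consistently.

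\begin{thebibliography}{9}

\bibitem[Alon and Spencer(2016)]{alon2016}
Noga Alon and Joel H. Spencer.
\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[Gupta et~al.(2026)]{gupta2026}
Kavi Gupta, Osbert Bastani, and Armando Solar-Lezama.
\textsc{Sparling}: End-to-end spatial concept learning via extremely sparse activations.
In \emph{International Conference on Learning Representations}, 2026. arXiv:2302.01976.

\bibitem[Koh et~al.(2020)]{koh2020}
Pang Wei Koh, Thao Nguyen, Yew Siang Tang, Stephen Mussmann, Emma Pierson, Been Kim, and Percy Liang.
Concept bottleneck models.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Le~Cam(1973)]{lecam1973}
Lucien Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{The Annals of Statistics}, 1(1):38--53, 1973.

\bibitem[Marconato et~al.(2023)]{marconato2023}
Emanuele Marconato, Stefano Teso, Antonio Vergari, and Andrea Passerini.
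Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.19951.

\bibitem[Wang et~al.(2023)]{wang2023}
Kaifu Wang, Efthymia Tsamoura, and Dan Roth.
On learning latent models with multi-instance weak supervision.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.13796.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{The original proof.}
Our added assumptions correspond to two steps in Appendix~E of \citet{gupta2026}.
\begin{enumerate}
\item[(i)] Their false negative lemma (E.2.4) asserts that a cell of pure background has no activation with probability at least $1-n\delta^*\ge1/2$. However, $n\delta^*$ is a rate per site, and a cell has $|p_2|$ sites. \coverage{} is their inequality $n\delta^*<1/2$ with this factor restored.
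\item[(ii)] That lemma and their confusion lemma (E.2.5) condition on the input outside $\phi(i)$. They take this to fix the code away from the cell of $i$ while leaving the law of the code inside the cell unchanged. This is an independence property, and translation invariance does not supply it. It can fail even for i.i.d.\ noise, since the sets $\phi(i)$ of two motifs may overlap. \context{} supplies the part of it that we need.
\end{enumerate}
If these two steps are simply granted in place of our added assumptions, our proof gives the original bound with no dependence on $\theta$. We check this at the end of Appendix~\ref{app:proof}.

\textbf{Weak supervision.}
\citet{wang2023} bound the error of a latent classifier in terms of the error on a label computed from several instances. Their unambiguity conditions play a role similar to \necessity{}. Their instances are given separately, so nothing has to be located.

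\textbf{Reasoning shortcuts.}
\citet{marconato2023} study accurate models whose concepts have unintended meanings. Parity labels are a standard source of examples there and in \citet{wang2023}. Our second counterexample combines a parity label with a one-time pad.

\section{Formal Assumptions}\label{app:assumptions}

Let $P_m$ be the law of the pattern. We only consider patterns of positive probability.

\paragraph{\nonoverlap{}} Distinct motifs $i,i'\in m$ have $p_2(i)\cap p_2(i')=\emptyset$. Equivalently, $\|i-i'\|_\infty>4r$, which is also equivalent to $\phi(i)\cap p(i')=\emptyset$.

\paragraph{\sufficiency{}} There are laws $P_b$ and $P_1,\dots,P_n$ such that, given $g^*(x)=m$, the input can be sampled as follows. Draw a background $B\sim P_b$ on the whole grid. For each motif of $m$, say of kind $c$ at $i$, overwrite $B$ on $p(i)$ with an independent patch drawn from $P_c$. For every set of sites $L$, the law of $B[L]$ is unchanged when $L$ is translated within the grid. This is the original product formula, written as a sampling procedure.

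\paragraph{\necessity{}} Consider the following relations between patterns $m_1$ and $m_2$.
\begin{itemize}
\item \emph{Deletion}, one for each kind $c$: $m_2$ is $m_1$ with one motif of kind $c$ removed.
\item \emph{Mutation}, one for each $c_1\ne c_2$ and $d_1,d_2\in\Delta$: for some site $j$, $m_2$ is $m_1$ with a motif of kind $c_1$ at $j+d_1$ replaced by one of kind $c_2$ at $j+d_2$.
\end{itemize}
Each relation has a \emph{flow}. This is a function $w\ge0$, supported on related pairs with $h^*(m_1)\ne h^*(m_2)$, such that for every $m$,
\begin{equation}\label{eq:flow}
\sum_{m'}w(m,m')\le P_m(m),\qquad
\sum_{m'}w(m',m)\le P_m(m),\qquad
\sum_{m_1,m_2}w(m_1,m_2)=\alpha .
\end{equation}
The original asks for total mass at least $\alpha$, which is equivalent by scaling.

\paragraph{\coverage{}} $\theta<1/2$.

\paragraph{\context{}} For each pattern $m$, the arrays $B[\phi(i)\setminus p(i)]$ for $i\in m$ are independent.

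\section{Proof of Motif Identifiability Theorem}\label{app:proof}

Write $\err=\err(\hat h\circ\hat g)$. The \emph{response} to a motif at $i$ lists the activations in its cell:
\[
A_i=\{(d,a)\in\Delta\times[n]:\hat g(x)[i+d,a]=1\}.
\]
It is a function of $x[\phi(i)]$, which by \nonoverlap{} consists of the motif's own patch and $B[\phi(i)\setminus p(i)]$. By \sufficiency{}, its law given $m$ therefore depends only on the kind $c$ of the motif. Call this law $q_c$, and write $q_c(d,a)$ for the probability of the singleton response $\{(d,a)\}$. Under \context{}, the responses are independent given $m$.

Let $\rho$ be the expected number of activations at a site whose window is pure background. By translation invariance, it is the same at every site.

\subsection{Lemmas}

Let $\FN$ and $\CM$ be the expected numbers of motif cells with no activation and with several activations, respectively. Let $\FP$ be the expected number of activations outside all motif cells.

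\begin{lemma}[Counting]\label{lem:count}
$\FP+\CM\le\FN$.
\end{lemma}

\begin{proof}
The cells are disjoint, so $\#^*\ge\#(\hat g)\ge\FP+(\#^*-\FN)+\CM$.
\end{proof}

\begin{lemma}[Deletion]\label{lem:delete}
For every kind $c$, we have $q_c(\emptyset)\le2\err/\alpha+|p_2|\rho$.
\end{lemma}

\begin{proof}
Let $w$ be the flow for deleting kind $c$. Take $(m_1,m_2)$ in its support, with the deleted motif at $i$. Sample inputs $x_1,x_2$ for the two patterns using the same background and the same patches for their common motifs. The inputs agree outside $p(i)$, so their codes agree outside $p_2(i)$. On $p_2(i)$, the first code is empty with probability $q_c(\emptyset)$. The second is nonempty there with probability at most $|p_2|\rho$, because $x_2[\phi(i)]=B[\phi(i)]$. When both are empty the codes coincide, so one of the inputs is misclassified. Thus
\[
P[\text{error}\mid m_1]+P[\text{error}\mid m_2]\ge q_c(\emptyset)-|p_2|\rho .
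\]
Multiplying by $w(m_1,m_2)$ and summing gives $2\err\ge\alpha\,(q_c(\emptyset)-|p_2|\rho)$, by \eqref{eq:flow}.
\end{proof}

For each channel $a$, let $(\tau(a),d_a)$ be a pair $(c,d)$ that maximizes $q_c(d,a)$. The probability that a motif of kind $c$ is misnamed by a lone activation at offset $d$ is then
\[
\gamma_{c,d}=\sum_{a:\,\tau(a)\ne c}q_c(d,a).
\]

\begin{lemma}[Mutation]\label{lem:mutate}
For every kind $c$ and offset $d\in\Delta$, we have $\gamma_{c,d}\le6(\err+\FP)/\alpha$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_{c,d}$. We may assume $\gamma>0$, so that $n\ge2$ and \context{} holds. An \emph{outcome} $\omega=(m,(A_i)_{i\in m})$ determines the code with all activations outside motif cells erased. Call $\omega$ \emph{bad} if $\hat h$ does not map this cleaned code to $h^*(m)$. Erasing changes the code with probability at most $\FP$, so $P[\text{bad}]\le\err+\FP$.

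\emph{Pairing outcomes.} For each $a$ with $\tau(a)\ne c$, let $w_a$ be the flow for replacing kind $c$ at $j-d$ by kind $\tau(a)$ at $j-d_a$. Take $(m_1,m_2)$ in its support and any assignment $\sigma$ of responses to their common motifs. Let $q(\sigma)$ be the product of the probabilities of these responses. Complete $\sigma$ to two outcomes by giving the altered motif the response $\{(d,a)\}$ in $m_1$ and $\{(d_a,a)\}$ in $m_2$. Join these outcomes by an edge of weight
\[
w_a(m_1,m_2)\,q(\sigma)\,q_c(d,a).
\]
Both responses place a single activation at $(j,a)$. The two ends of the edge thus have the same cleaned code and different labels, so at least one end is bad.

The edges have total weight $\alpha\gamma$, and those of positive weight join outcomes of positive probability. Let $Z(\omega)$ be the total weight of the edges at $\omega$, divided by $P[\omega]$. Then
\begin{equation}\label{eq:cover}
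\E[Z]=2\alpha\gamma,\qquad \E[Z\,\mathbf 1_{\text{bad}}]\ge\alpha\gamma .
\end{equation}

\emph{Bounding $Z$.} Write $Z=\sum_{i\in m}Z_i$, where $Z_i$ accounts for the edges that alter the motif at $i$. Since the responses are independent, $q(\sigma)$ cancels, and
\[
Z_i=\frac1{P_m(m)}\cdot
\begin{cases}
\sum_{m'}w_a(m,m') & \text{if $i$ has kind $c\ne\tau(a)$ and $A_i=\{(d,a)\}$,}\\[3pt]
\frac{q_c(d,a)}{q_{\tau(a)}(d_a,a)}\sum_{m'}w_a(m',m) & \text{if $i$ has kind $\tau(a)\ne c$ and $A_i=\{(d_a,a)\}$,}\\[3pt]
0&\text{otherwise,}
\end{cases}
\]
where $m'$ ranges over the patterns obtained from $m$ by altering that motif. Given $m$, the $Z_i$ are therefore independent. They lie in $[0,1]$ by \eqref{eq:flow} and the choice of $(\tau(a),d_a)$. Also by \eqref{eq:flow}, the edges at outcomes with pattern $m$ weigh at most $2\gamma P_m(m)$ in total, so $\E[Z\mid m]\le2\gamma\le2$. Hence
\[
\E[Z^2\mid m]\le\E[Z\mid m]+\E[Z\mid m]^2\le3\,\E[Z\mid m].
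\]
By \eqref{eq:cover} and the Cauchy--Schwarz inequality, $(\alpha\gamma)^2\le\E[Z^2]\,P[\text{bad}]\le6\alpha\gamma\,(\err+\FP)$.
\end{proof}

\subsection{Main Proof}

Let $\nu=\FN/\#^*=\sum_c(\#_c/\#^*)\,q_c(\emptyset)$. A site outside all motif cells sees only background, so $\FP=(1-\theta)|I|\rho$. By Lemma~\ref{lem:count} and \coverage{},
\[
|p_2|\rho=\frac{\theta}{1-\theta}\cdot\frac{\FP}{\#^*}\le2\theta\nu .
\]
Averaging Lemma~\ref{lem:delete} over kinds gives $\nu\le2\err/\alpha+2\theta\nu$, that is,
\begin{equation}\label{eq:miss}
\nu\le\frac{2\err}{(1-2\theta)\alpha}.
\end{equation}
A motif that is not recovered under $\tau$ has no activation in its cell, several activations, or a lone activation that misnames it. By Lemmas~\ref{lem:count} and~\ref{lem:mutate},
\begin{equation}\label{eq:total}
\err_m(\hat g)\le\frac{\FN+\CM}{\#^*}+\sum_c\frac{\#_c}{\#^*}\sum_{d\in\Delta}\gamma_{c,d}
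\le2\nu+\frac{6|p_2|}{\alpha}\,(\err+\#^*\nu).
\end{equation}
A deletion flow starts only from nonempty patterns, so $\alpha\le P[m\ne0]\le\#^*$. Substituting \eqref{eq:miss} into \eqref{eq:total} therefore yields
\[
\err_m(\hat g)\le\frac{\err}{1-2\theta}\left(\frac{4+6|p_2|}{\alpha}+\frac{12\,\#^*|p_2|}{\alpha^2}\right)
\le\frac{22}{1-2\theta}\cdot\frac{\#^*|p_2|}{\alpha^2}\,\err ,
\]
which proves Theorem~\ref{thm:main}. \qed

\paragraph{Granting the original steps instead.}
Drop our two added assumptions, and suppose that $\hat g$ has the properties taken for granted in steps (i) and (ii) of Appendix~\ref{app:related}. That is, a cell of pure background is empty with probability at least $1/2$. Moreover, given the pattern, the code in the cell of a motif, present or deleted, is independent of the code outside that cell. The responses are then independent, so Lemma~\ref{lem:mutate} and \eqref{eq:total} still hold. In Lemma~\ref{lem:delete}, the code outside $p_2(i)$ has the same law under both patterns. Draw it once, and draw the two codes inside $p_2(i)$ independently. The full codes coincide with probability at least $q_c(\emptyset)/2$, so $\nu\le4\err/\alpha$. Now \eqref{eq:total} gives the theorem with $k=38\,\#^*|p_2|/\alpha^2$, whatever the value of $\theta$.

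\section{Counterexamples for the Added Assumptions}\label{app:counter}

Both constructions are one-dimensional, satisfy the three original assumptions, and have $\delta(\hat g)=\delta^*$. Each therefore refutes the original statement.

\subsection{Marking absent motifs}

\begin{proposition}
Let $r\ge1$, $D=4r+1$ and $0<\theta\le D/(D+1)$. There is an instance with $n=1$, coverage $\theta$, $\#^*=\theta$ and $\alpha=\min(\theta,1-\theta)$ that satisfies every assumption except possibly \coverage{}, together with a model for which
\[
\delta(\hat g)=\delta^*,\qquad \err_m(\hat g)=1,\qquad \err(\hat h\circ\hat g)=\max(1-2\theta,\,0).
\]
\end{proposition}

\begin{proof}
Let $I=p_2(0)$, which has $D$ sites. The background is $B[j]=(U+j/D)\bmod1$ with $U$ uniform on $[0,1)$, and it is translation invariant. With probability $\theta$ there is one motif, at $0$, whose patch is constantly $-1$. Otherwise there is none. The encoder $g^*$ detects this patch, and the label says whether it is present. The only perturbation is deletion of this motif, which carries flow $\min(\theta,1-\theta)$. \nonoverlap{} and \context{} hold because there is at most one motif.

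Put $t=\theta/(1-\theta)\le D$. Let $\hat g$ fire at $j$ when $x[p(j)]$ has no negative entry and $x[j]<t/D$. If the motif is present, every window meets it and the code is empty. Hence $\err_m(\hat g)=1$. If it is absent, each site fires with probability $t/D$, so $\#(\hat g)=(1-\theta)t=\#^*$. In that case some site fires with probability $\min(t,1)$, since $\min_{j\in I}B[j]$ is uniform on $[0,1/D)$. The decoder that answers ``present'' exactly on the empty code thus has error $(1-\theta)\max(1-t,0)=\max(1-2\theta,0)$.
\end{proof}

At $\theta=1/2$ no finite $k$ works, even though $\delta^*=\theta/D$ is arbitrarily small for large $r$. As $\theta$ increases to $1/2$ with $r$ fixed, $\alpha$ and $\#^*$ tend to $1/2$, while any valid $k$ is at least $1/(1-2\theta)$. This matches the growth in Theorem~\ref{thm:main}.

\subsection{Sharing a key through the background}

\begin{proposition}
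There are instances with $r=1$, $n=4$, i.i.d.\ background and arbitrarily small coverage that satisfy every assumption except \context{}, together with models for which
\[
\delta(\hat g)=\delta^*,\qquad \err_m(\hat g)=1/2,\qquad \err(\hat h\circ\hat g)=0 .
\]
\end{proposition}

\begin{proof}
The background consists of independent fair bits. The kinds are $(\mathsf L,u)$ and $(\mathsf R,u)$ for $u\in\{0,1\}$. Each kind has a constant patch $(v,v,v)$ with its own value $v\in\{2,3,4,5\}$, and $g^*$ detects these patches. Let $|I|>20$, and let $P_m$ be uniform over the patterns with at most two motifs whose cells are disjoint and lie in $I$. Then $\theta\le10/|I|$.

Call a pattern a \emph{close pair} if it consists of $(\mathsf L,u)$ at some $i$ and $(\mathsf R,u')$ at $i+5$. The label lists the site and letter of every motif, and for a close pair it also gives $u\oplus u'$. A deletion changes the label of a one-motif pattern. So does a mutation that changes the letter or moves the motif, and there is room in $I$ for every such move, since it is by at most four sites. Every other mutation flips a bit in place, which changes the label of a close pair. Each relation thus contains a pair of patterns in the support with different labels, so \necessity{} holds for some $\alpha>0$.

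The encoder $\hat g$ reports
\begin{itemize}
\item $(\mathsf L,u)$ at $i$ by an activation at $i+1$ in channel $(\mathsf L,\,u\oplus x[i+2])$;
\item $(\mathsf R,u)$ at $i$ by an activation at $i-2$ in channel $(\mathsf R,\,u\oplus x[i-3])$.
\end{itemize}
This is a local rule. It fires exactly on the windows $(v,v,\text{bit})$ with $v$ an $\mathsf L$ value and $(\text{bit},\text{bit},v)$ with $v$ an $\mathsf R$ value, and each such window contains the bit that it needs. There is one activation per motif, so $\delta(\hat g)=\delta^*$. The code reveals all sites and letters. In a close pair both motifs use the same bit $x[i+2]$, so the code also reveals $u\oplus u'$. Some decoder therefore has zero error.

By symmetry, $\#_c=\#^*/4$ for each kind $c$, and each kind uses each of two channels with probability $1/2$. Under any $\tau$, each of the four channels thus recovers at most $\#^*/8$ motifs on average, with equality when $\tau$ is the identity. Hence $\err_m(\hat g)=1/2$.
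\end{proof}

\end{document}
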